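\documentclass[12pt,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Horn}{\textup{SO-HORN}}
\newcommand{\EHorn}{\textup{SO-EHORN}}
\newcommand{\FOLFP}{\textup{FO(LFP)}}
\newcommand{\LFP}{\mathrm{LFP}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\New}{\mathrm{new}}

\begin{document}

\title{The Expressive Power of Second-Order Horn Logics on Finite Structures:
A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Feng and Zhao proved that, on finite structures, $\Horn^{r}$, $\Horn^{*r}$ and
the stratified logic $\Horn^{r}_{\infty}$ are all equivalent to \FOLFP, and
that $\Horn^{*}$ lies strictly between \Horn{} and $\Horn^{r}$. Their proof
passes through several variants of DATALOG and quotes the normal form theorem
for \FOLFP{} and the separation of stratified DATALOG from \FOLFP. We give a
short proof of the whole theorem from the definitions. Its main step expresses
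a fixed point, or its complement, by Horn clauses that store each stage under
the tuples that enter at that stage. Together with Fagin's theorem, the method
also reproves their result that $\EHorn^{r}$ captures co-NP on finite
structures.
\end{abstract}

\section{Introduction}

Descriptive complexity compares the resources needed to decide a property with
the logical means needed to define it. Fagin \cite{fagin} showed that
existential second-order logic captures NP. On ordered finite structures,
PTIME is captured by least fixed-point logic \FOLFP{} \cite{immerman,vardi}
and by Gr\"adel's second-order Horn logic \Horn{} \cite{gradel}. Without an
order, \Horn{} is much weaker, since its sentences are preserved under
substructures. It can be strengthened by admitting first-order premises about
the input ($\Horn^{*}$), universally quantified atoms as premises
($\Horn^{r}$), or both ($\Horn^{*r}$). One may also nest $\Horn^{r}$ formulas
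and their negations ($\Horn^{r}_{\infty}$). The main theorem of Feng and Zhao
\cite{fz} states that, on finite structures,
\[
\Horn\subset\Horn^{*}\subset\Horn^{r}\equiv\Horn^{*r}
\equiv\Horn^{r}_{\infty}\equiv\FOLFP.
\]

The proof in \cite{fz} collapses the Horn logics to their existential
fragments and translates these into variants of DATALOG. It then relies on two
substantial results. The first, also used in \cite{fz14}, is Immerman's normal
form, by which one fixed-point operator suffices on finite structures
\cite{immerman,ef}. This rests on the stage comparison method of Moschovakis
\cite{mosch}; in the streamlined proof of Leivant \cite{leivant} (see
\cite[Chap.~10]{libkin}), five comparison relations are defined by
simultaneous induction. The second is Kolaitis's theorem that stratified
DATALOG is weaker than \FOLFP{} \cite{kolaitis}.

In this paper we prove the theorem without these results and without an
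intermediate logic. The proof has three independent parts.
\begin{itemize}
\item A Horn formula is turned into an \FOLFP{} formula by substituting for
its relation variables, one at a time. For an existential quantifier this is
the elimination of Nonnengart and Sza{\l}as \cite{ns} (see also \cite{hk}).
For a universal quantifier we use Gr\"adel's idea of testing relations that
omit at most one tuple \cite{gradel}. Here it has to be checked only for a
single clause.
\item An \FOLFP{} formula is turned into a Horn formula by structural
induction. One equivalence, formula \eqref{eq:key} below, handles fixed
points, their negations and their nesting. Naming a stage by a tuple that
enters at it, and treating positive and negative occurrences separately, are
ideas from the stage comparison proofs \cite{mosch,immerman,gs,leivant}, which
are the closest earlier work. The saving is that we never compare two stages
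or determine the least solution of an auxiliary system. We exhibit one
solution of the clauses, and show that every solution satisfies one invariant.
\item $\Horn^{*}$ is separated from $\Horn^{r}$ by the classical pair of
graphs, one cycle and two cycles (cf.\ \cite{fagin75}). Kolaitis's separation
is stronger than the theorem requires, and we do not reprove it.
\end{itemize}

Section 2 fixes the notation. Section 3 contains the complete proof of the
main theorem. Section 4 applies the same arguments to extended Horn logic, and
Section 5 concludes.

\section{Preliminaries}

Vocabularies consist of finitely many constant symbols and relation symbols of
positive arity. Every structure $\mathcal{A}$ has a finite nonempty domain
$A$, and no order is assumed. Equations count as atoms, and a literal is an
atom or a negated atom. Formulas may have free individual and relation
variables. Two formulas are \emph{equivalent} if they agree in all finite
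structures under all assignments. For logics, $\mathcal{L}_1\subseteq
\mathcal{L}_2$ means that each sentence of $\mathcal{L}_1$ is equivalent to a
sentence of $\mathcal{L}_2$ over the same vocabulary. We write $\equiv$ for
mutual inclusion and $\subset$ for strict inclusion.

The formula $\phi[R\bar v/\psi(\bar v)]$ results from $\phi$ by replacing
every atom with symbol $R$ by the corresponding instance of $\psi$. Bound
variables are always renamed to avoid clashes. For $X\subseteq A^k$ we put
$X^c=A^k\setminus X$. For $P\subseteq A^{2k}$ and $\bar s\in A^k$ we put
$P_{\bar s}=\{\bar u\in A^k\mid (\bar s,\bar u)\in P\}$.

\FOLFP{} extends first-order logic by the formulas
$[\LFP_{\bar x,X}\,\phi]\bar t$, where $X$ is positive in $\phi$, that is,
occurs only under an even number of negations. Nesting, negation and
parameters are allowed. Given $\mathcal{A}$ and values for the parameters,
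$\phi$ defines an operator and its \emph{stages}:
\[
F(X)=\{\bar a\mid\mathcal{A}\models\phi(X,\bar a)\},\qquad
X_0=\emptyset,\qquad X_{i+1}=F(X_i).
\]
A formula is monotone in each of its positive relation variables. Hence the
stages increase until they reach a final value $X_\infty$, which is the least
$X$ with $F(X)\subseteq X$. The formula $[\LFP_{\bar x,X}\,\phi]\bar t$ says
that $\bar t\in X_\infty$. We use no other facts about \FOLFP.

\section{Expressive powers of the Horn logics}

\begin{definition}[\cite{gradel,fz}]
Consider formulas
\[
Q_1R_1\cdots Q_mR_m\,\forall\bar x\,(C_1\wedge\cdots\wedge C_n),
\qquad Q_i\in\{\forall,\exists\},
\]
whose clauses $C_j$ have the form
\[
\alpha_1\wedge\cdots\wedge\alpha_l\wedge
\beta_1\wedge\cdots\wedge\beta_q\rightarrow H .
\]
The head $H$ is $\bot$ or an atom $R_i\bar t$, and the premises $\beta$
contain none of $R_1,\dots,R_m$. Each logic is given by the premises that it
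admits.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
logic & premises $\alpha$ & premises $\beta$\\ \hline
$\Horn$ & $R_i\bar t$ & literals\\
$\Horn^{*}$ & $R_i\bar t$ & first-order formulas\\
$\Horn^{r}$ & $R_i\bar t$ or $\forall\bar y\,R_i\bar y\bar t$ & literals\\
$\Horn^{*r}$ & $R_i\bar t$ or $\forall\bar y\,R_i\bar y\bar t$
 & first-order formulas
\end{tabular}
\end{center}
The logic $\Horn^{r}_{\infty}$ is the union of levels $1,2,\dots$, where level
$1$ is $\Horn^{r}$. Level $j+1$ has the same premises $\alpha$, and its
premises $\beta$ are formulas of level at most $j$ or negations of such
formulas.
\end{definition}

We begin with the translation into \FOLFP. It is stated for a class of
formulas that is stable under removal of the innermost second-order
quantifier.

\begin{proposition}\label{prop:upper}
Suppose that each $\gamma_j$ is an \FOLFP{} formula positive in
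$R_1,\dots,R_m$, and that each $H_j$ is $\bot$ or an atom $R_i\bar t$. Then
\begin{equation}\label{eq:general}
Q_1R_1\cdots Q_mR_m\bigwedge_j\forall\bar x\,(\gamma_j\rightarrow H_j)
\end{equation}
is equivalent to an \FOLFP{} formula.
\end{proposition}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Write $R=R_m$.

Let $Q_m=\forall$. This quantifier commutes with $\bigwedge$ and
$\forall\bar x$, so consider $\forall R\,(\gamma\rightarrow H)$ with $\bar x$
fixed. Recall that $\gamma$ is monotone in $R$. If $R$ does not occur in $H$,
it suffices to test the full relation. If $H$ is $R\bar t$, it suffices to
test the largest relation that omits $\bar t$. So the clause becomes,
respectively,
\[
\gamma[R\bar v/\bar v=\bar v]\rightarrow H
\qquad\text{or}\qquad
\gamma[R\bar v/\bar v\neq\bar t\,]\rightarrow\bot .
\]

Let $Q_m=\exists$. Let $\theta(R,\bar u)$ be the disjunction of
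$\exists\bar x\,(\gamma_j\wedge\bar u=\bar t_j)$ over all clauses with a head
of the form $R\bar t_j$ (an empty disjunction is false). Together these
clauses say that $F(R)\subseteq R$, where $F$ is the operator of $\theta$. The
other clauses remain true when $R$ shrinks. Hence some $R$ satisfies all
clauses iff the least fixed point of $F$ satisfies the other clauses. We keep
only those, and replace $R\bar v$ in them by
$[\LFP_{\bar u,R}\,\theta]\bar v$.

In both cases the new premises are positive in $R_1,\dots,R_{m-1}$, so the
induction hypothesis applies. \qed
\end{proof}

\begin{corollary}\label{cor:upper}
$\Horn^{*r}\subseteq\FOLFP$ and $\Horn^{r}_{\infty}\subseteq\FOLFP$.
\end{corollary}

\begin{proof}
An $\Horn^{*r}$ formula can be written in the form \eqref{eq:general}. So can
a formula of level $j+1$, once its premises $\beta$ have been translated by
induction on the level. \qed
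\end{proof}

We turn to the converse. For a finite set $V$ of relation variables, a
\emph{$V$-Horn form} is a formula
$\exists\bar R\,\forall\bar x\,(C_1\wedge\cdots\wedge C_n)$ whose clauses obey
the rules of $\Horn^{r}$ when the symbols of $V$ are counted among the $R_i$.
All other free relation variables are treated like vocabulary symbols, so they
occur only in literal premises. Let $\HH(V)$ be the class of formulas that are
equivalent to a $V$-Horn form with no additional free symbols, and put
$\HH=\HH(\emptyset)$. Thus $\HH$ is, up to equivalence, the existential
fragment of $\Horn^{r}$. Quantifying all of $V$ existentially takes $\HH(V)$
into $\HH$.

The following closure properties are routine. The treatment of the two
quantifiers also appears in \cite{fz}.

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item[(a)] $\HH(V)$ is closed under $\wedge$ and $\forall z$.
\item[(b)] If $\phi\in\HH$ contains no symbol of $V$ and $S\in V$, then $\phi$
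and $\phi\vee S\bar t$ belong to $\HH(V)$.
\item[(c)] $\HH$ contains all literals and is closed under $\wedge$, $\vee$,
$\forall z$ and $\exists z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a conjunction, rename the bound variables apart and merge the
prefixes. To move $\forall z$ past $\exists\bar R$, give each $R_i$ the
additional last argument $z$, so that one relation holds the witnesses for all
values of $z$. The clauses keep their shape.

(b) The claim about $\phi$ is immediate. In a Horn form of $\phi$, replace
every head $\bot$ by $S\bar t$. If $S\bar t$ is false, nothing changes. If it
is true, the full relations $\bar R$ make all heads true. So the result is
equivalent to $\phi\vee S\bar t$.

(c) A literal is equivalent to $\lambda\rightarrow\bot$, where $\lambda$ is
the opposite literal. The rest follows from (a), (b) and the equivalences
\begin{align*}
\phi\vee\psi\ &\Longleftrightarrow\
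\exists S\,\exists T\,\forall y\,\bigl((\phi\vee Sy)\wedge(\psi\vee Ty)\wedge
(Sy\wedge Ty\rightarrow\bot)\bigr),\\
\exists z\,\phi\ &\Longleftrightarrow\
\exists S\,\bigl(\forall z\,(\phi\vee Sz)\wedge
((\forall y\,Sy)\rightarrow\bot)\bigr),
\end{align*}
in which $S$, $T$ and $y$ are fresh. \qed
\end{proof}

Call $\phi$ \emph{two-sided} if both $\phi$ and $\neg\phi$ belong to $\HH$. By
Lemma~\ref{lem:closure}(c), atoms are two-sided, and two-sided formulas are
closed under all first-order operations. The next lemma is the main step.

\begin{lemma}\label{lem:fix}
If $\phi(X,\bar x)$ is two-sided and positive in $X$, then
$[\LFP_{\bar x,X}\,\phi]\bar t$ is two-sided.
\end{lemma}

\begin{proof}
Let $X$ be $k$-ary, and let $F$ and $X_i$ be the operator and the stages of
$\phi$. Let $\chi(X)$ be either $X\bar t$ or $\neg X\bar t$. We have to
express $\chi(X_\infty)$ in $\HH$.

Take fresh $2k$-ary relation variables $P,N$. Abbreviate
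$\phi(X,\bar s)\wedge\neg X\bar s$ by $\New(\bar s)$, and let $\Gamma(X)$ be
the conjunction of
\begin{gather}
\forall\bar s\,\forall\bar u\,
 \bigl(\New(\bar s)\wedge\phi(X,\bar u)\rightarrow P\bar s\bar u\bigr),
 \label{eq:P}\\
\forall\bar s\,\forall\bar u\,
 \bigl(\New(\bar s)\wedge\neg\phi(X,\bar u)\rightarrow N\bar s\bar u\bigr),
 \label{eq:N}\\
\bigl(\exists\bar s\,\New(\bar s)\bigr)\vee\chi(X).\label{eq:stop}
\end{gather}
Lines \eqref{eq:P} and \eqref{eq:N} say that $P_{\bar s}\supseteq F(X)$ and
$N_{\bar s}\supseteq F(X)^c$ for every $\bar s\in F(X)\setminus X$. Their
premises are two-sided, and so is \eqref{eq:stop}. Hence
$\Gamma\in\HH(\{P,N\})$ by Lemma~\ref{lem:closure}(a),(b).

In a $\{P,N\}$-Horn form of $\Gamma$, the symbol $X$ occurs only in premises
$X\bar v$ and $\neg X\bar v$. Replace these by $Y\bar v$ and $Z\bar v$,
respectively, with $Y,Z$ fresh, and call the result $\Gamma'(Y,Z)$. Then
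$\Gamma'(X,X^c)$ is equivalent to $\Gamma(X)$. Moreover $\Gamma'(Y,Z)$ remains
true when $Y$ and $Z$ shrink, since they occur only as unnegated premises. We
claim that
\begin{equation}\label{eq:key}
\chi(X_\infty)\ \Longleftrightarrow\
\exists P\,\exists N\,\bigl(\Gamma'(\emptyset,A^k)\wedge
\forall\bar z\;\Gamma'(P_{\bar z},N_{\bar z})\bigr).
\end{equation}
Here the premises $Y\bar v$ and $Z\bar v$ are written as $v_1\neq v_1$ and
$v_1=v_1$ in the first conjunct, and as $P\bar z\bar v$ and $N\bar z\bar v$ in
the second, with $\bar z$ fresh. Both substitutions give $\{P,N\}$-Horn forms.
So the right side is in $\HH$ by Lemma~\ref{lem:closure}(a), and it remains to
prove \eqref{eq:key}. Fix a structure and values for the free variables.

($\Rightarrow$) Let $P_{\bar z}$ be the first stage that contains $\bar z$, or
$X_0$ if there is none, and let $N_{\bar z}$ be its complement. Then
$\Gamma(X_i)$ holds for every $i$. Indeed, each
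$\bar s\in X_{i+1}\setminus X_i$ has $P_{\bar s}=X_{i+1}$ and
$N_{\bar s}=X_{i+1}^c$, which gives \eqref{eq:P} and \eqref{eq:N}. If there is
no such $\bar s$, then $X_i=X_\infty$, which gives \eqref{eq:stop}. Every pair
of arguments of $\Gamma'$ in \eqref{eq:key} has the form $(X_i,X_i^c)$, so the
right side holds.

($\Leftarrow$) Given witnesses $P,N$, we prove $\Gamma(X_i)$ by induction on
$i$. The first conjunct gives $\Gamma(X_0)$. Assume $\Gamma(X_i)$. If
$X_{i+1}=X_i$, there is nothing to show. Otherwise choose
$\bar s\in X_{i+1}\setminus X_i$. By \eqref{eq:P} and \eqref{eq:N},
\[
P_{\bar s}\supseteq X_{i+1}\qquad\text{and}\qquad
N_{\bar s}\supseteq X_{i+1}^c .
\]
The second conjunct gives $\Gamma'(P_{\bar s},N_{\bar s})$, and shrinking its
two arguments gives $\Gamma(X_{i+1})$. As the structure is finite, we obtain
$\Gamma(X_\infty)$. No tuple is new at $X_\infty$, so \eqref{eq:stop} yields
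$\chi(X_\infty)$. \qed
\end{proof}

\begin{corollary}\label{cor:lower}
Every \FOLFP{} formula is equivalent to an $\Horn^{r}$ formula whose
second-order quantifiers are all existential.
\end{corollary}

\begin{proof}
By structural induction, using Lemmas~\ref{lem:closure} and~\ref{lem:fix},
every \FOLFP{} formula is two-sided. Both lemmas allow free individual and
relation variables, so nested fixed points are covered. \qed
\end{proof}

Both strict inclusions come from one preservation lemma. It extends the
familiar preservation of \Horn{} under substructures (see \cite{fz}).

\begin{lemma}\label{lem:pres}
Let $\Phi$ be an $\Horn^{*}$ sentence and $\mathcal{B}$ a substructure of
$\mathcal{A}$. Suppose that each premise $\beta$ of $\Phi$ has the same truth
value in $\mathcal{A}$ and $\mathcal{B}$ on all tuples from $B$. If
$\mathcal{A}\models\Phi$, then $\mathcal{B}\models\Phi$.
\end{lemma}

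\begin{proof}
On tuples from $B$, each clause has the same truth value in
$(\mathcal{A},\bar R)$ and in its restriction to $B$. So the truth of
$\forall\bar x\,(C_1\wedge\cdots\wedge C_n)$ passes to the restriction. This
property survives as the second-order quantifiers are put back one by one. For
$\exists R$, restrict the witness. For $\forall R$, note that every relation
on $B$ is the restriction of a relation on $A$. \qed
\end{proof}

To apply the lemma, we run the textbook quantifier elimination for a successor
function on long cycles. In a disjoint union of directed cycles with edge
relation $E$, let $y+d$ be the vertex $d$ steps after $y$, for
$d\in\mathbb{Z}$.

\begin{lemma}\label{lem:cycles}
For every first-order formula $\beta$ over $\{E\}$ there are a number $n$ and
a Boolean combination of equations $x=y+d$ between free variables of $\beta$
(possibly a truth constant) that agrees with $\beta$ in all disjoint unions of
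directed cycles of length at least $n$.
\end{lemma}

\begin{proof}
We use induction on $\beta$. The atom $Eyx$ says $x=y+1$, and equality and the
connectives are immediate. By disjunctive normal form, it remains to eliminate
$\exists x$ from a conjunction of equations and negated equations. An equation
$x=x+d$ has a fixed truth value once $n>|d|$. Every other conjunct containing
$x$ can be written as $x=y+d$ or $x\neq y+d$, where $y$ is a different
variable. If one of these is an equation, substitute $y+d$ for $x$. Otherwise
each of them excludes just one value of $x$, so all can be dropped once $n$
exceeds their number. \qed
\end{proof}

\begin{proposition}\label{prop:sep}
$\Horn^{*}\not\subseteq\Horn$ and $\Horn^{r}\not\subseteq\Horn^{*}$, already
on finite directed graphs.
\end{proposition}

\begin{proof}
The $\Horn^{*}$ sentence $\forall x\,((\forall y\;y=x)\rightarrow\bot)$ says
that there are at least two elements, so it is not preserved under
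substructures. Every \Horn{} sentence is preserved, since literals always meet
the hypothesis of Lemma~\ref{lem:pres}.

The $\Horn^{r}$ sentence
\[
\exists R\,\forall x\forall y\forall z\,\bigl((x=y\rightarrow Rxy)\wedge
(Rxy\wedge Eyz\rightarrow Rxz)\wedge
((\forall u\forall v\,Ruv)\rightarrow\bot)\bigr)
\]
says that the graph is not strongly connected. Suppose that it is equivalent
to an $\Horn^{*}$ sentence $\Phi$. Choose $n$ so large that
Lemma~\ref{lem:cycles} applies to all premises $\beta$ of $\Phi$. Let
$\mathcal{A}$ consist of two disjoint directed cycles of length $n$, and let
$\mathcal{B}$ be one of them. On $B$, the equations $x=y+d$ have the same
truth values in both graphs, and hence so do the premises $\beta$. Since
$\mathcal{A}\models\Phi$, Lemma~\ref{lem:pres} gives $\mathcal{B}\models\Phi$.
But $\mathcal{B}$ is strongly connected, a contradiction. \qed
\end{proof}

The main theorem now follows.

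\begin{theorem}[Feng and Zhao \cite{fz}]\label{thm:main}
On finite structures,
\begin{gather*}
\Horn\subset\Horn^{*}\subset\Horn^{r},\\
\Horn^{r}\equiv\Horn^{*r}\equiv\Horn^{r}_{\infty}\equiv\FOLFP.
\end{gather*}
\end{theorem}

\begin{proof}
By definition, $\Horn^{r}$ is contained in $\Horn^{*r}$ and in
$\Horn^{r}_{\infty}$. Both are contained in \FOLFP{} by
Corollary~\ref{cor:upper}, and $\FOLFP\subseteq\Horn^{r}$ by
Corollary~\ref{cor:lower}. This proves the second line. The inclusions of the
first line follow from $\Horn\subseteq\Horn^{*}\subseteq\Horn^{*r}$, and they
are strict by Proposition~\ref{prop:sep}. \qed
\end{proof}

\begin{remark}
Lemma~\ref{lem:fix} uses positivity only to know that the stages increase. Its
proof therefore applies to $X\bar x\vee\phi$ for any two-sided $\phi$, that
is, to inflationary fixed points. With Corollary~\ref{cor:upper}, this gives
the theorem of Gurevich and Shelah \cite{gs} that
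$\textup{FO(IFP)}\equiv\FOLFP$ on finite structures.
\end{remark}

\section{Expressive power of the extended Horn logic}

The other principal result of \cite{fz} follows from the same constructions.
In this section we use Fagin's theorem \cite{fagin}: an isomorphism-closed
class of finite structures over a fixed vocabulary is in NP iff it is defined
by a $\Sigma^1_1$ sentence. Dually, it is in co-NP iff it is defined by a
$\Pi^1_1$ sentence.

\begin{definition}[\cite{fz}]
$\EHorn^{r}$ consists of the formulas
\[
\forall P_1\exists R_1\cdots\forall P_m\exists R_m\,\forall\bar x\,
(C_1\wedge\cdots\wedge C_n)
\]
whose clauses obey the rules of $\Horn^{r}$ for $R_1,\dots,R_m$. The $P_i$ are
treated like vocabulary symbols, so they occur in literal premises with either
sign.
\end{definition}

The co-NP upper bound below is a relational counterpart of the bound for
quantified extended Horn formulas with a fixed prefix type \cite{fkk}.

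\begin{theorem}[Feng and Zhao \cite{fz}]
On finite structures, $\EHorn^{r}\equiv\Pi^1_1$. Hence $\EHorn^{r}$ captures
co-NP.
\end{theorem}

\begin{proof}
In a $\Pi^1_1$ sentence $\forall\bar P\,\phi$, replace the first-order formula
$\phi$ by a Horn form, using Lemma~\ref{lem:closure}(c). Inserting vacuous
quantifiers to make the prefix alternate gives an $\EHorn^{r}$ sentence.

Conversely, write an $\EHorn^{r}$ sentence with the matrix
$\bigwedge_j\forall\bar x\,(\gamma_j\rightarrow H_j)$ and remove its
second-order quantifiers from the inside. We maintain that each $\gamma_j$ is
monotone in the remaining $R_i$, and is an NP property of the structure and
the values of the free variables.

Since $P_i$ occurs in no head, $\forall P_i$ is removed by replacing each
$\gamma_j$ by $\exists P_i\,\gamma_j$. This keeps both properties. A
quantifier $\exists R$ is removed as in Proposition~\ref{prop:upper}, by
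substituting the least fixed point of a monotone operator $F$. This keeps
monotonicity, and here the condition $\bar a\in F(R)$ is in NP. Now $\gamma_j$
holds of the least fixed point iff there is a list of distinct tuples
$\bar a_1,\dots,\bar a_l$ such that
\[
\bar a_i\in F(\{\bar a_1,\dots,\bar a_{i-1}\})\ \text{ for all } i\le l,
\qquad\text{and}\qquad
\gamma_j\text{ holds of }\{\bar a_1,\dots,\bar a_l\}.
\]
Indeed, every list satisfying the first condition lies within the least fixed
point, and listing the whole fixed point stage by stage satisfies that
condition. The list has polynomial length, so the new premise is again in NP.

At the end all heads are $\bot$, and we are left with the co-NP property
$\bigwedge_j\forall\bar x\,\neg\gamma_j$. By Fagin's theorem it is defined by
a $\Pi^1_1$ sentence. \qed
\end{proof}

\section{Conclusion}

We have derived Feng and Zhao's comparison of the second-order Horn logics on
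finite structures directly from the definitions. Substitution takes Horn
formulas into \FOLFP, the equivalence \eqref{eq:key} takes fixed points back
into $\Horn^{r}$, and one preservation lemma gives both strict inclusions. The
collapse of $\Horn^{r}$ and $\Horn^{*r}$ to their existential fragments, which
is a preliminary step in \cite{fz}, here follows from
Corollaries~\ref{cor:upper} and~\ref{cor:lower}.

\end{document}
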